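\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.45cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Oh}{\mathcal O}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Oracle Complexity of Strongly Convex Composite Optimization with Noisy Moreau Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the unconstrained Euclidean problem $\min f+h+\frac\mu2\|\cdot\|^2$, where $f$ is convex and $L$-smooth and $h$ is convex and $M$-Lipschitz. For any smoothing parameter, an oracle returns the exact value of the Moreau envelope of $h$ and an unbiased estimate of its gradient with variance at most $\sigma^2$. The smoothed gradient sliding bound of Wu, Xu and Zhang for this oracle is linear in $M$. We determine the optimal dimension-free number of oracle calls up to absolute constants, for $L\ge\mu$ and accuracies below a fixed fraction of both $M^2/\mu$ and the initial gap. It is attained without increasing the order of their number of gradients of $f$. When $\sigma>0$ and the other parameters are fixed, it grows like $\log\log M$. The source of this term is a sharp law for $f=0$: with $N\ge2k$ calls made in $k$ adaptive rounds and $0<\sigma^2\le M^2N$, the minimax expected error is
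\[
\Theta\Bigl(\frac{M^2}{\mu}\Bigl(\frac{\sigma^2}{M^2N}\Bigr)^{1-2^{-k}}\Bigr).
\]
The lower bounds hold for all randomized methods in sufficiently high dimension. They also show that the linear dependence on $M$ is unavoidable if the regularizer may be an arbitrary strongly convex diagonal quadratic.
\end{abstract}

\section{Introduction}
This paper concerns the composite problem
\begin{equation}\label{prob}
\Psi^*=\min_{x\in\R^n}\ \Psi(x):=f(x)+h(x)+\frac\mu2\|x\|^2 .
\end{equation}
Here $\mu>0$, the function $f$ is convex with an $L$-Lipschitz gradient, and $h$ is convex and $M$-Lipschitz. A point $x_0$ with $\Psi(x_0)-\Psi^*\le\Delta$ is given. The term $h$ is accessible only through its Moreau envelopes
\[
h_\eta(x)=\min_z\Bigl\{h(z)+\frac1{2\eta}\|z-x\|^2\Bigr\},\qquad\eta>0 .
\]
A call to the oracle at a pair $(x,\eta)$ returns the exact value $h_\eta(x)$ and a random vector $H_\eta(x)$, drawn with fresh randomness, such that
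\begin{equation}\label{oracle}
\E H_\eta(x)=\nabla h_\eta(x),\qquad \E\|H_\eta(x)-\nabla h_\eta(x)\|^2\le\sigma^2 .
\end{equation}

Gradient sliding \cite{Lan} counts the calls to the oracles of $f$ and $h$ separately. Lan and Ouyang \cite{LO} combined it with Nesterov's smoothing \cite{Nes05}. Wu, Xu and Zhang \cite{WXZ} recently gave a restart-free version, RF-ASSGS, for general smoothing families with noisy gradients. The oracle above is what their Assumptions~6 and~8 require of the Moreau family, which is one of their three examples. For $L\ge\mu$, their Theorem~3 gives expected error $\epsilon$ with $N_f$ gradients of $f$ and $N_H$ oracle calls, where
\begin{equation}\label{old}
N_f=\Oh\Bigl(\sqrt{\frac L\mu}\log\frac\Delta\epsilon\Bigr),\qquad
N_H=\Oh\Bigl(N_f+\frac M{\sqrt{\mu\epsilon}}+\frac{\sigma^2}{\mu\epsilon}\Bigr).
\end{equation}

If $\sigma=0$, the oracle computes proximal points, and accelerated proximal gradient methods \cite{BT,Nes13} need a number of calls that does not depend on $M$. Lower bounds for exact proximal oracles are due to Woodworth and Srebro \cite{WS}. Noise changes the situation, because it displaces the proximal point by about $\eta\sigma$, and this can raise the objective by $M\eta\sigma$. For example, when $f=0$, one call locates the minimizer within $\sigma/\mu$, but the resulting error may be of order $M\sigma/\mu$ instead of $\sigma^2/\mu$.

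Analyses of inexact proximal methods such as \cite{SLB} measure the error in the objective of the subproblem, so they pay this factor $M$. The closest work with stochastic errors is by Asi et al.\ \cite{Asi}. They build nearly unbiased estimators of $\nabla h_\eta$ whose variance does not depend on $\eta$. Their accelerated proximal point method uses, in addition, a routine that is accurate in function value. We know of no earlier matching bounds for the oracle \eqref{oracle} alone. This leaves the following question: \emph{how far can \eqref{old} be improved for the Moreau family, and how much of its dependence on $M$ is forced by the noise?}

\subsection{Contributions}
Put
\begin{equation}\label{AS}
A=\frac{M^2}{\mu\epsilon},\qquad S=\frac{\sigma^2}{\mu\epsilon},\qquad \Delta'=\min\Bigl\{\Delta,\frac{M^2}L\Bigr\},
\end{equation}
and
\begin{equation}\label{DL}
D=\sqrt{\frac L\mu}\,\log\Bigl(1+\sqrt{\frac{\Delta'}\epsilon}\Bigr),\qquad
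\Lambda=\log_2\Bigl(2+\frac{\log A}{\log(2+1/S)}\Bigr),
\end{equation}
with $\Lambda=1$ if $\sigma=0$. All lower bounds below hold for randomized methods in sufficiently high dimension.

\begin{itemize}
\item \textbf{A sharp law for noisy proximal steps.} Let $f=0$, $N\ge2k$ and $\theta=\sigma^2/(M^2N)\in(0,1]$. The minimax expected error of methods that make $N$ calls in $k$ rounds lies between $1/128$ and $18$ times $(M^2/\mu)\theta^{1-2^{-k}}$ (Theorems~\ref{thm:up1} and~\ref{thm:low1}). One, two and three rounds thus give the rates $N^{-1/2}$, $N^{-3/4}$ and $N^{-7/8}$. Reaching $\Oh(\sigma^2/(\mu N))$ takes $\log_2\log(1/\theta)\pm\Oh(1)$ rounds as $\theta\to0$.

\item \textbf{The optimal form of \eqref{old}.} For $L\ge\mu$ and $\epsilon\le\min\{\Delta,M^2/\mu\}/4000$, the optimal number of oracle calls is
\[
\Theta(D+S+\Lambda)
\]
(Theorem~\ref{thm:main}). The upper bound uses the same order of $N_f$ as \eqref{old}. The lower bound holds even if $f$ is known completely. As $M\to\infty$ with everything else fixed, the complexity stays bounded for $\sigma=0$ and grows like $\log\log M$ for every $\sigma>0$.

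\item \textbf{Where no improvement is possible.} In the same range of $\epsilon$, the term $\sigma^2/(\mu\epsilon)$ is necessary although the values $h_\eta(x)$ are exact. The term $M/\sqrt{\mu\epsilon}$ is necessary when $\epsilon\ge M^2/L$. It is also necessary if, as \cite{WXZ} allows, the regularizer may be any $\mu$-strongly convex diagonal quadratic (Remark~\ref{rem:chi}).
\end{itemize}

The main new ingredient is a maximum of $k+1$ affine functions with doubly exponentially growing slopes. Its Moreau gradients reveal one new direction per round, up to an error that the noise can hide, for every $\eta$ at once. The known tools that we use are credited where they enter.

\subsection{Organization}
Section~\ref{sec:prox} treats the case of an affine $f$. Section~\ref{sec:comp} gives the method for general $f$. Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:end} concludes.

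\subsection{Notations}
All norms are Euclidean, and $x^*$ is the solution of \eqref{prob}. The symbols $\Oh$, $\Omega$ and $\Theta$ hide absolute constants only. We use the standard facts that $\nabla h_\eta$ is $(1/\eta)$-Lipschitz, that $h_\eta\le h\le h_\eta+M^2\eta/2$, and that
\begin{equation}\label{fix}
g=\nabla h_\eta(x)\iff g\in\partial h(x-\eta g),\qquad \prox_{\eta h}(x)=x-\eta\nabla h_\eta(x).
\end{equation}
We write $P_\eta^b(x)=x-\eta\bar H$, where $\bar H$ is the mean of $b$ oracle answers at $(x,\eta)$. By \eqref{oracle},
\begin{equation}\label{noisy}
\E P_\eta^b(x)=\prox_{\eta h}(x),\qquad \E\|P_\eta^b(x)-\prox_{\eta h}(x)\|^2\le\frac{\eta^2\sigma^2}b .
\end{equation}

A \emph{method with $k$ rounds and $N$ calls} is a Borel measurable, possibly randomized procedure that submits $k$ batches of queries, with at most $N$ queries in total, and then outputs a point $\hat x$. Each batch may depend on all earlier answers, and the points and smoothing parameters in it are arbitrary. A fully sequential method has $k=N$. The \emph{error} is $\Psi(\hat x)-\Psi^*$. Guarantees must hold in every dimension and for every oracle satisfying \eqref{oracle}.

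\section{A noisy proximal method with doubly exponential steps}\label{sec:prox}
We begin with
\begin{equation}\label{Phi}
\Phi(z)=h(z)+\frac\lambda2\|z\|^2-\ip cz ,
\end{equation}
where $\lambda>0$ and $c\in\R^n$ are known. Algorithm~\ref{alg1} first estimates the minimizer. Each later round takes a shorter proximal step, which repairs the previous noise and adds less noise of its own. Comparing each step with the previous unperturbed point is the localization argument of Feldman, Koren and Talwar \cite{FKT}, who use geometric step sizes. Doubly exponential schedules are familiar from batched bandits \cite{PRCS}.

\begin{algorithm}[ht]
\caption{Noisy proximal method for \eqref{Phi}}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $k\ge1$ and $N\ge2k$. Set $\theta=\sigma^2/(M^2N)$, $r=\theta^{2^{-k}}$ and $y_0=0$.
\FOR{$i=1,\dots,k$}
\STATE Set $\lambda_i=4^{i-1}r^{1-2^{i-1}}\lambda$ and $b_i=\lceil2^{-i-1}N\rceil$.
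\STATE Compute $y_i=P^{b_i}_{1/\lambda_i}\bigl((c+(\lambda_i-\lambda)y_{i-1})/\lambda_i\bigr)$.
\ENDFOR
\RETURN $y_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}
\begin{theorem}\label{thm:up1}
Let $k\ge1$, $N\ge2k$ and $\theta=\sigma^2/(M^2N)\in(0,1]$. Algorithm~\ref{alg1} uses $k$ rounds and at most $N$ calls, and
\[
\E\Phi(y_k)-\min\Phi\le18\,\frac{M^2}\lambda\,\theta^{1-2^{-k}} .
\]
\end{theorem}
\begin{proof}
The number of calls is at most $N/2+k\le N$. Define $\lambda_{k+1}$ by the same formula as the other $\lambda_i$, and note that $\lambda_i\ge\lambda_1=\lambda$. Let
\[
z_i=\arg\min_z\Bigl\{\Phi(z)+\frac{\lambda_i-\lambda}2\|z-y_{i-1}\|^2\Bigr\}.
\]
By \eqref{noisy}, $y_i$ has conditional mean $z_i$, and $d_i^2:=\E\|y_i-z_i\|^2\le2^{i+1}M^2\theta/\lambda_i^2$.

The point $z_1$ minimizes $\Phi$. Using $z_i$ as a competitor in the definition of $z_{i+1}$ gives
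\[
\Phi(z_{i+1})\le\Phi(z_i)+\frac{\lambda_{i+1}}2\|z_i-y_i\|^2 .
\]
Since $h$ is $M$-Lipschitz,
\[
\Phi(y_k)\le\Phi(z_k)+M\|y_k-z_k\|+\ip{\lambda z_k-c}{y_k-z_k}+\frac\lambda2\|y_k-z_k\|^2,
\]
and the inner product has mean zero. Hence
\begin{equation}\label{tele}
\E\Phi(y_k)-\min\Phi\le\sum_{i=1}^k\frac{\lambda_{i+1}}2d_i^2+Md_k .
\end{equation}
Put $B=M^2\theta/(\lambda r)=(M^2/\lambda)\theta^{1-2^{-k}}$. Since $\lambda_{i+1}/\lambda_i^2=16\cdot4^{-i}/(\lambda r)$, the $i$th summand is at most $16\cdot2^{-i}B$. Since $r^{2^{k-1}}=\sqrt\theta$, we also have $Md_k\le2^{(k+1)/2}4^{1-k}B\le2B$. The right side of \eqref{tele} is therefore at most $18B$.
\end{proof}

\begin{corollary}\label{cor}
If $\lambda\ge\mu$ and $A\ge1$, then $\Phi$ can be minimized to expected error $\epsilon/2$ with $\lceil\Lambda\rceil$ rounds and $\Oh(S+\Lambda)$ calls.
\end{corollary}
\begin{proof}
For $\sigma=0$, one call gives the minimizer. Otherwise take $k=\lceil\Lambda\rceil$ and $N=\max\{2k,\lceil1600(1+2S)\rceil\}$, and put $R=2+1/S$. Then $S/N\le1/(1600R)$, $\theta=S/(AN)\le1$ and $A\le R^{2^k-1}$. Theorem~\ref{thm:up1} bounds the expected error by
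\[
18\epsilon\,A^{2^{-k}}(S/N)^{1-2^{-k}}\le18\epsilon\cdot1600^{-1/2}<\epsilon/2 .\qedhere
\]
\end{proof}

\section{Composite problems}\label{sec:comp}
Throughout this section $L\ge\mu$.

\subsection{The accelerated noisy proximal gradient algorithm}
Algorithm~\ref{alg2} is an accelerated proximal gradient method with noisy proximal steps. Its iterates may have large objective values, so the analysis follows the unobserved exact proximal points instead. The last line converts this guarantee into one for an observed point, with a single further gradient of $f$.

\begin{algorithm}[ht]
\caption{Accelerated noisy proximal gradient method}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE A point $x_0$ with $\E\Psi(x_0)-\Psi^*\le\Delta'$, where $\Delta'>\epsilon$.
\STATE Set $v_0=x_0$, $\gamma=\frac12\sqrt{\mu/L}$, $\eta=1/(2L+\mu)$, $T=\lceil\gamma^{-1}\log(6\Delta'/\epsilon)\rceil$, $b=12\sigma^2/(L\gamma\epsilon)$.
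\FOR{$t=1,\dots,T$}
\STATE Set $y_t=x_{t-1}+\gamma(1-\gamma)(v_{t-1}-x_{t-1})$ and $b_t=1+\lfloor b(1-\gamma/2)^{T-t}\rfloor$.
\STATE Compute $x_t=P_\eta^{b_t}\bigl(\eta(2Ly_t-\nabla f(y_t))\bigr)$ and $v_t=x_{t-1}+(x_t-x_{t-1})/\gamma$.
\ENDFOR
\RETURN the output of Corollary~\ref{cor} for $\lambda=L+\mu$ and $c=Lx_T-\nabla f(x_T)$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}
\begin{lemma}\label{lem:acc}
If $A\ge1$, Algorithm~\ref{alg2} has expected error at most $\epsilon$. It uses $T+1$ gradients of $f$ and $\Oh(T+S+\Lambda)$ oracle calls.
\end{lemma}
\begin{proof}
Let $z_0=x_0$ and, for $t\ge1$,
\[
z_t=\arg\min_z\Bigl\{\ip{\nabla f(y_t)}z+h(z)+\frac\mu2\|z\|^2+L\|z-y_t\|^2\Bigr\}.
\]
By \eqref{noisy}, $\xi_t=x_t-z_t$ has conditional mean zero, and $d_t^2:=\E\|\xi_t\|^2\le\sigma^2/(4L^2b_t)$ for $t\ge1$. Also $d_0=0$. Strong convexity of this subproblem, together with convexity and smoothness of $f$, gives for every $u$
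\begin{equation}\label{three}
\Psi(z_t)\le\Psi(u)+L\|u-y_t\|^2-L\|u-z_t\|^2-\frac L2\|z_t-y_t\|^2 .
\end{equation}
Take $u=(1-\gamma)z_{t-1}+\gamma x^*$ and $\hat u=(1-\gamma)x_{t-1}+\gamma x^*$. Replacing $u$ by $\hat u$ in the two distances changes the right side by at most $2L\|\xi_{t-1}\|\,\|z_t-y_t\|$. Absorbing this into the last term of \eqref{three}, we get
\begin{equation}\label{three2}
\Psi(z_t)\le\Psi(u)+L\|\hat u-y_t\|^2-L\|\hat u-z_t\|^2+2L\|\xi_{t-1}\|^2 .
\end{equation}
The updates give
\[
\hat u-y_t=\gamma\bigl[\gamma(x^*-x_{t-1})+(1-\gamma)(x^*-v_{t-1})\bigr],\qquad \hat u-x_t=\gamma(x^*-v_t).
\]
Since $L\gamma^2=\mu/4$, $\gamma\le1/2$ and $\Psi$ is $\mu$-strongly convex,
\begin{align*}
\Psi(u)&\le(1-\gamma)\Psi(z_{t-1})+\gamma\Psi^*-\tfrac{\mu\gamma}4\|z_{t-1}-x^*\|^2,\\
L\,\E\|\hat u-y_t\|^2&\le\tfrac{\mu\gamma}4\bigl(\E\|z_{t-1}-x^*\|^2+d_{t-1}^2\bigr)+(1-\gamma)\tfrac\mu4\E\|v_{t-1}-x^*\|^2,\\
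L\,\E\|\hat u-z_t\|^2&=\tfrac\mu4\E\|v_t-x^*\|^2-Ld_t^2 .
\end{align*}
Define $\mathcal E_t=\E[\Psi(z_t)-\Psi^*+\frac\mu4\|v_t-x^*\|^2]+5Ld_t^2$. Substituting in \eqref{three2} and using $2L+\mu\gamma/4\le5L(1-\gamma)$ yields
\[
\mathcal E_t\le(1-\gamma)\mathcal E_{t-1}+6Ld_t^2,\qquad \mathcal E_0\le\tfrac32\Delta' .
\]
Because $1-\gamma\le(1-\gamma/2)^2$, for $\sigma>0$ we have $\sum_t(1-\gamma)^{T-t}/b_t\le2/(\gamma b)$. The noise thus contributes at most $3\sigma^2/(L\gamma b)=\epsilon/4$ to $\mathcal E_T$, and it contributes nothing if $\sigma=0$. Hence $\mathcal E_T\le\frac32\Delta'e^{-\gamma T}+\epsilon/4\le\epsilon/2$. The loop makes at most $T+2b/\gamma=T+96S$ calls.

Finally, let
\[
\widetilde\Psi(z)=f(x_T)+\ip{\nabla f(x_T)}{z-x_T}+\frac L2\|z-x_T\|^2+h(z)+\frac\mu2\|z\|^2 .
\]
Then $\Psi\le\widetilde\Psi$ and $\min\widetilde\Psi\le\Psi(z_T)+\frac L2\|\xi_T\|^2$, so $\E\min\widetilde\Psi-\Psi^*\le\mathcal E_T\le\epsilon/2$. Up to a constant, $\widetilde\Psi$ is the function \eqref{Phi} used in the last line of the algorithm. Corollary~\ref{cor} completes the proof.
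\end{proof}

When $\Delta>M^2/L$, we first reduce the gap by sliding with the usual roles exchanged, so that $h_\eta$ is the function whose gradient is reused. The next lemma is a stochastic variant of the extragradient sliding of Kovalev et al.\ \cite{Kov}; see also \cite{LO}. It uses the following known result \cite{KF,NGGD}. If $\psi$ is convex and $\bar L$-smooth with minimizer $w^*$, then $K$ gradient evaluations starting from $w_0$ suffice to find $w$ with
\begin{equation}\label{small}
\|\nabla\psi(w)\|=\Oh\bigl(\bar L\|w_0-w^*\|/K^2\bigr).
\end{equation}
We write $F=f+\frac\mu2\|\cdot\|^2$, which is $2L$-smooth.

\begin{lemma}\label{lem:half}
Suppose that $\E\Psi(x_0)-\Psi^*\le\delta$ and $M^2/L\le\delta\le3M^2/\mu$. Then expected error $\delta/2$ can be reached with $\Oh(\sqrt{L/\mu})$ gradients of $f$ and $\Oh\bigl(M/\sqrt{\mu\delta}+\sigma^2/(\mu\delta)\bigr)$ oracle calls.
\end{lemma}
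\begin{proof}
Put $\ell=4M^2/\delta\in[\mu,4L]$ and $Q=F+h_{1/\ell}$, so that $Q\le\Psi\le Q+\delta/8$. Let
\[
T=\lceil8\sqrt{\ell/\mu}\rceil,\qquad b=1+\lfloor2T\sigma^2/(\ell\delta)\rfloor,\qquad \bar x_0=x_0 .
\]
For $t=1,\dots,T$, set $\gamma_t=2/(t+1)$, $\beta_t=4\ell/t$ and $y(w)=(1-\gamma_t)\bar x_{t-1}+\gamma_tw$. Average $b$ oracle answers to obtain $g_t=\nabla h_{1/\ell}(y(x_{t-1}))+\xi_t$, and define
\[
\psi(w)=\ip{g_t}w+\gamma_t^{-1}F(y(w))+\frac{\beta_t}2\|w-x_{t-1}\|^2 .
\]
This function is $\beta_t$-strongly convex and $\beta_t(1+L/\ell)$-smooth. Let $w^*$ be its minimizer. By \eqref{small}, $\Oh(\sqrt{L/\ell})$ gradients of $f$ give a point $w$ with $\|\nabla\psi(w)\|\le\frac{\beta_t}3\|x_{t-1}-w^*\|$. Since $\|w-w^*\|\le\|\nabla\psi(w)\|/\beta_t$, this implies $\|\nabla\psi(w)\|\le\frac{\beta_t}2\|w-x_{t-1}\|$. Set
\[
\bar x_t=y(w),\qquad x_t=w-\nabla\psi(w)/\beta_t .
\]
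Then $g_t+\nabla F(\bar x_t)=\beta_t(x_{t-1}-x_t)$ and $\|w-x_t\|\le\frac12\|w-x_{t-1}\|$.

Convexity of $F$, and convexity and smoothness of $h_{1/\ell}$, give
\[
Q(\bar x_t)\le Q(y(x^*))+\gamma_t\ip{\beta_t(x_{t-1}-x_t)-\xi_t}{w-x^*}+\frac{\ell\gamma_t^2}2\|w-x_{t-1}\|^2 .
\]
We have $\ell\gamma_t/2\le\beta_t/4$ and
\begin{align*}
2\ip{x_{t-1}-x_t}{w-x^*}&\le\|x_{t-1}-x^*\|^2-\|x_t-x^*\|^2-\tfrac34\|w-x_{t-1}\|^2,\\
-\ip{\xi_t}{w-x_{t-1}}&\le\tfrac{\beta_t}8\|w-x_{t-1}\|^2+2\|\xi_t\|^2/\beta_t .
\end{align*}
The terms in $\|w-x_{t-1}\|^2$ thus have a nonpositive sum, and $\ip{\xi_t}{x_{t-1}-x^*}$ has mean zero. With $G_t=\E Q(\bar x_t)-Q(x^*)$, we obtain
\[
G_t\le(1-\gamma_t)G_{t-1}+\frac{\gamma_t\beta_t}2\E\bigl[\|x_{t-1}-x^*\|^2-\|x_t-x^*\|^2\bigr]+\frac{2\gamma_t\sigma^2}{\beta_tb}.
\]
Multiply by $t(t+1)/2$, sum over $t$, and use $\E\|x_0-x^*\|^2\le2\delta/\mu$. This gives
\[
G_T\le\frac{8\ell\delta}{\mu T^2}+\frac{T\sigma^2}{2\ell b}\le\frac{3\delta}8,
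\]
so $\E\Psi(\bar x_T)-\Psi^*\le\delta/2$. The procedure uses $Tb$ calls and $\Oh(T\sqrt{L/\ell})$ gradients, which have the stated orders.
\end{proof}

\begin{theorem}\label{thm:up2}
Let $L\ge\mu$, $\Delta\ge2\epsilon$ and $M^2\ge\mu\epsilon$. Problem \eqref{prob} can be solved to expected error $\epsilon$ with
\[
N_f=\Oh\Bigl(\sqrt{\frac L\mu}\log\frac\Delta\epsilon\Bigr),\qquad N_H=\Oh(D+S+\Lambda).
\]
\end{theorem}
\begin{proof}
Suppose first that $\Delta>3M^2/\mu$, and let $x_F$ minimize $F$. Then $\|x_F-x^*\|\le M/\mu$. The gap $G=F(x_0)-F(x_F)$ satisfies $G\le\Delta+M\sqrt{2G/\mu}$, so $G\le3\Delta$. Nesterov's accelerated method \cite{Nes18}, applied to $F$, finds $x$ with $F(x)-F(x_F)\le M^2/(2\mu)$. It needs $\Oh(\sqrt{L/\mu}\log(\Delta/\epsilon))$ gradients and no oracle calls. This point satisfies $\|x-x^*\|\le2M/\mu$, and hence $\Psi(x)-\Psi^*\le3M^2/\mu$.

In either case we now have error at most $\min\{\Delta,3M^2/\mu\}$. Apply Lemma~\ref{lem:half} repeatedly as long as the error bound exceeds $\epsilon'=\max\{\epsilon,M^2/L\}$. Summing the geometric series, this costs $\Oh(\sqrt{L/\mu}\log(\Delta/\epsilon))$ gradients and $\Oh(M/\sqrt{\mu\epsilon'}+S)$ calls.

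If $M^2/L\le\epsilon$, we are done, because then $\Delta'=M^2/L$ and $D\ge(\log2)M/\sqrt{\mu\epsilon}$. Otherwise $\Delta'>\epsilon$, and the current expected error is at most $\Delta'$. We then run Algorithm~\ref{alg2}. Both its iteration count $T$ and $M/\sqrt{\mu\epsilon'}=\sqrt{L/\mu}$ are $\Oh(D)$, so Lemma~\ref{lem:acc} gives the result.
\end{proof}

\section{Lower complexity bounds}\label{sec:low}
In this section $x_0=0$, and the method is told $f$ and all parameters.

\subsection{Reduction to approximate chains}
Write $\zeta\in(\R^2)^d$ as a list of blocks $\zeta_j=(u_j,v_j)$. The vector $\zeta_{\le i}$ keeps the first $i$ blocks and replaces the others by zero, and $\zeta_{>i}=\zeta-\zeta_{\le i}$. For $s\ge0$ and $\delta>0$, call a convex function $\phi$ on $(\R^2)^d$ an \emph{$(s,\delta)$-chain} if, for all $i\ge1$ and all $\eta>0$,
\[
\|\zeta_j\|\le\delta\ \text{ for all }j\ge i\qquad\Longrightarrow\qquad\|(\nabla\phi_\eta(\zeta))_{>i}\|\le s .
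\]
For $L\ge0$, put
\[
\bar F(\zeta)=\frac\mu2\|\zeta\|^2+\frac L2\sum_jv_j^2,\qquad \bar\Psi=\bar F+\phi .
\]
For even $n$, split $\R^n=E\oplus E'$ into its first and last $n/2$ coordinates. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

The following lemma combines random rotations, as in \cite{WS}, with the device of Arjevani et al.\ \cite{Arj} of showing a small part of the gradient only rarely. It also accounts for exact values and for arbitrarily distant queries.

\begin{lemma}\label{lem:red}
Let $N\ge1$ and $0\le k<d$. Let $\phi$ be an $(M/2)$-Lipschitz $(s,\delta)$-chain with $4Ns^2\le\sigma^2$. Suppose that $\bar\Psi(\zeta)-\min\bar\Psi\ge G$ whenever $\|\zeta_j\|\le\delta$ for all $j>k$. Let $n$ be even and sufficiently large, and let $f(x)=\frac L2\|\Pi_{E'}x\|^2$. Then for every method with $k$ rounds and $N$ calls there are an $M$-Lipschitz convex $h$ and an oracle satisfying \eqref{oracle} such that
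\[
\Psi(0)-\Psi^*=\bar\Psi(0)-\min\bar\Psi,\qquad \E\Psi(\hat x)-\Psi^*\ge G/2 .
\]
\end{lemma}
\begin{proof}
\emph{The function.} Draw independent uniformly random orthonormal families $e_1,\dots,e_d\in E$ and $e_1',\dots,e_d'\in E'$. Let $U\zeta=\sum_j(u_je_j+v_je_j')$ and $x^\perp=x-UU^\top x$. Define
\[
h(x)=\max\{\phi(U^\top x),\ M(\|x\|-R)\}.
\]
Choose $R$ so large that the first term is strictly larger at $0$ and at $U\zeta^*$, where $\zeta^*$ minimizes $\bar\Psi$. Then
\begin{equation}\label{embed}
\Psi(x)\ge\bar\Psi(U^\top x)+\frac\mu2\|x^\perp\|^2,
\end{equation}
with equality at these two points. This proves the statement about the initial gap.

Since $\phi$ is $(M/2)$-Lipschitz, the first term attains the maximum only inside a ball $\|x\|\le R'$, where $R'$ depends on neither $n$ nor $U$. Enlarge $R'$ so that $\mu R'^2/2\ge G$, and set $\tau=\min\{1,\delta/R'\}$. Let $i(x)\in\{1,\dots,d+1\}$ be the least $i$ such that
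\[
\|(U^\top x)_j\|\le\tau\|x^\perp\|\quad\text{for all }j\ge i .
\]

\emph{The Moreau gradient.} Let $z=\prox_{\eta h}(x)$. By \eqref{fix} and the subdifferential rule for a maximum,
\[
x=(1+t)z+\eta\alpha Ug,\qquad t\ge0,\quad\alpha\in[0,1],\quad g\in\partial\phi(U^\top z),
\]
where $\alpha>0$ only if $\|z\|\le R'$. Consequently
\[
\nabla h_\eta(x)=\frac t{\eta(1+t)}\,x+\frac\alpha{1+t}\,Ug .
\]
Suppose that $\alpha>0$, and put $\zeta=U^\top x/(1+t)$ and $\eta'=\eta\alpha/(1+t)$. Then $g=\nabla\phi_{\eta'}(\zeta)$ by \eqref{fix}. Also $\|x^\perp\|=(1+t)\|z^\perp\|\le(1+t)R'$, so $\|\zeta_j\|\le\delta$ for $j\ge i(x)$. The chain property gives $\|g_{>i(x)}\|\le s$. For every value of $\alpha$ we therefore have
\begin{equation}\label{split}
\nabla h_\eta(x)=cx+Up,\qquad\|p_{>i(x)}\|\le s,
\end{equation}
for a scalar $c$ and a vector $p$.

If $x^\perp\ne0$, the pair $(c,p)$ is unique. If $x^\perp=0$, we choose $c=0$. This does not change $p_{>i(x)}$, because the corresponding blocks of $U^\top x$ vanish. By rotation invariance, $h_\eta(x)$, $c$, $p$ and $i(x)$ are functions of $(\eta,\|x\|,U^\top x)$ alone.

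\emph{The oracle.} At each call, draw a fresh Bernoulli variable $B$ with mean $1/(4N)$, and return $h_\eta(x)$ and
\[
H_\eta(x)=cx+Up_{\le i(x)}+4NB\,Up_{>i(x)} .
\]
By \eqref{split}, this is unbiased and has variance at most $4Ns^2\le\sigma^2$.

\emph{An auxiliary run.} Fix the random seed of the method. Consider the run in which a query of round $i$ receives $h_\eta(x)$ and $cx+Up_{\le\min\{i,i(x)\}}$. Regard the output as a single query of round $k+1$. We claim that, with probability at least $3/4$, every query $x$ of every round $i$ has $i(x)\le i$.

Expose $U$ gradually. In round $i$, expose $U^\top x$ for each query in turn and then, if $i\le k$, expose $e_i$ and $e_i'$. These data determine all answers. At any moment, let $V$ be the span of the exposed frame vectors and of the $E$- and $E'$-components of the exposed queries. Put
\[
Z=\sum_{e\text{ unexposed}}\|\Pi_Ve\|^2 .
\]
Conditionally on the exposed data, the law of $U$ is invariant under the orthogonal maps that preserve $E$ and $E'$ and fix $V$ pointwise. This holds initially, and each step preserves it. Indeed, a new datum $U^\top x$ is invariant under the smaller group, and conditioning an invariant law on the value of a frame vector leaves it invariant under the stabilizer of that value.

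A query enlarges $V$ by at most one unit vector $w\perp V$ in each of $E$ and $E'$, and $w$ is determined by the earlier data. By invariance, the conditional mean of $\ip ew^2$ is at most $1/(n/2-N-d-1)$ for each frame vector $e$ in the same half. A query thus increases $Z$ by at most $2d/(n/2-N-d-1)$ in expectation.

Exposing a frame vector $e$ does not increase $Z$. This is clear if $e\in V$. Otherwise the new direction $w$ satisfies $\ip ew^2=1-\|\Pi_Ve\|^2$. By Bessel's inequality, the other terms of $Z$ then gain at most $\|\Pi_Ve\|^2$ in total, which is the term removed. Hence, for large $n$,
\[
\E\sup Z\le\frac{2d(N+1)}{n/2-N-d-1}\le\frac{\tau^2}8 .
\]
By Markov's inequality, with probability at least $3/4$ we have $Z\le\tau^2/2$ throughout.

On this event, let $x$ be a query of round $i$, and let $x'$ be $x$ with its components along the exposed frame vectors removed. Once $x$ is exposed, $x'\in V$. So $Y=\sum_{j\ge i}\|(U^\top x)_j\|^2$ satisfies
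\[
Y\le Z\|x'\|^2\le\frac{\tau^2}2\bigl(\|x^\perp\|^2+Y\bigr).
\]
As $\tau\le1$, we get $Y\le\tau^2\|x^\perp\|^2$, which proves the claim.

\emph{Conclusion.} All the Bernoulli variables vanish with probability at least $3/4$. With probability at least $1/2$, the real run therefore agrees with the auxiliary run and $i(\hat x)\le k+1$. In that case either $\|\hat x^\perp\|>R'$, or $\|(U^\top\hat x)_j\|\le\delta$ for all $j>k$. By \eqref{embed}, the error is at least $G$ in both cases. Averaging over $U$ gives a fixed instance with expected error at least $G/2$.
\end{proof}

\subsection{The two hard instances}
The first instance is Nemirovski's maximum function \cite{Nem} with very unequal slopes. A proximal step that acts on the $i$th piece has components along all later pieces, but these are small because the later pieces are much steeper.

\begin{theorem}\label{thm:low1}
Let $k,N\ge1$ and $\theta=\sigma^2/(M^2N)\in(0,1]$, and put $\mathcal R=(M^2/\mu)\theta^{1-2^{-k}}$. In every sufficiently large even dimension, each method with $k$ rounds and $N$ calls has expected error at least $\mathcal R/128$ on some instance with $f=0$ and $\Psi(0)-\Psi^*\le\mathcal R/16$.
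\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:red} with $L=0$ and $d=k+1$. Set
\[
s_0=\frac\sigma{4\sqrt N},\qquad r=\Bigl(\frac{2s_0}M\Bigr)^{2^{-k}},\qquad m_j=s_0\,r^{-2^{j-1}}\quad(1\le j\le d).
\]
The $m_j$ are increasing, $m_d=M/2$, and $m_j^2/m_{j+1}=s_0$. Let
\[
G=\frac{m_1^2}{4\mu}=4^{2^{-k}}\frac{\mathcal R}{64}\in\Bigl[\frac{\mathcal R}{64},\frac{\mathcal R}{32}\Bigr],\qquad\delta=\frac G{2M(d+1)} .
\]
It suffices to find an $(M/2)$-Lipschitz $(2s_0,\delta)$-chain with $\bar\Psi(0)-\min\bar\Psi\le2G$ such that $\bar\Psi(\zeta)-\min\bar\Psi\ge G$ whenever $\|\zeta_d\|\le\delta$.

\emph{Case $r\le1/2$.} Here $m_{j+1}\ge2m_j$. Take
\begin{equation}\label{hard}
\phi(\zeta)=\max_{1\le j\le d}\{m_ju_j-jM\delta\},
\end{equation}
which is $(M/2)$-Lipschitz. By \eqref{fix}, the $j$th block of $\nabla\phi_\eta(\zeta)$ is $(\omega_jm_j,0)$, where $\omega$ is a probability vector supported on the pieces that are maximal at the proximal point.

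Suppose that $|u_j|\le\delta$ for all $j\ge i$. If $j>i$ and $\omega_j>0$, comparing pieces $j$ and $i$ at the proximal point gives
\[
m_ju_j-\eta\omega_jm_j^2-jM\delta\ge m_iu_i-\eta\omega_im_i^2-iM\delta .
\]
Since $m_ju_j-m_iu_i\le M\delta$, we get $\omega_jm_j^2\le m_i^2$, whatever the value of $\eta$. Therefore
\[
\|(\nabla\phi_\eta(\zeta))_{>i}\|^2\le\sum_{j>i}\frac{m_i^4}{m_j^2}\le\frac43s_0^2,
\]
so $\phi$ is a $(2s_0,\delta)$-chain.

At the point with $u_j=-3G/m_j$ and $v_j=0$, we have
\[
\bar\Psi\le-3G+\frac\mu2\cdot9G^2\cdot\frac4{3m_1^2}=-\frac{3G}2 .
\]
If $\|\zeta_d\|\le\delta$, the last piece of \eqref{hard} gives $\bar\Psi(\zeta)\ge-(d+1)M\delta=-G/2$. So the gap at $\zeta$ is at least $G$. The first piece gives $\min\bar\Psi\ge-M\delta-2G=\bar\Psi(0)-2G$.

\emph{Case $r>1/2$.} Here $m_1<2s_0$. The linear function $\phi(\zeta)=m_1u_d$ is then an $(M/2)$-Lipschitz $(2s_0,\delta)$-chain. It has $\bar\Psi(0)=0$ and $\min\bar\Psi=-2G$, while $\bar\Psi(\zeta)\ge-M\delta\ge-G$ when $\|\zeta_d\|\le\delta$.
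\end{proof}

The second instance divides the links of a quadratic chain between $f$ and $h$, following Woodworth and Srebro \cite{WS}. We arrange it so that $f$ is known and $h$ is Lipschitz.

\begin{theorem}\label{thm:low2}
Let $L\ge\mu$, $0<\Gamma\le M^2/(96L)$, $k\ge0$ and $N\ge1$. Let $n$ be even and sufficiently large, and let $f(x)=\frac L2\|\Pi_{E'}x\|^2$. Even for $\sigma=0$, each method with $k$ rounds and $N$ calls has expected error at least
\[
\frac\Gamma{16}\exp\bigl(-4k\sqrt{\mu/L}\bigr)
\]
on some instance with $\Psi(0)-\Psi^*\le2\Gamma$.
\end{theorem}
\begin{proof}
Put $L'=L+\mu$ and
\[
q=\frac{\sqrt{L'}-\sqrt\mu}{\sqrt{L'}+\sqrt\mu},\qquad\rho=\sqrt{\Gamma(1-q^2)},\qquad a=\frac\rho2\bigl(\sqrt{L'}+\sqrt\mu\bigr).
\]
Then $\log(1/q)=2\operatorname{arsinh}\sqrt{\mu/L}\le2\sqrt{\mu/L}$, and
\begin{equation}\label{mult}
\frac{2a}{\sqrt{1-q^2}}\le\sqrt{6L\Gamma}\le\frac M4 .
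\end{equation}
Define vectors $n_1,\dots,n_{d-1}$ and $g_0$ by
\[
\ip{n_j}\zeta=\tfrac12(u_j-v_j-u_{j+1}-v_{j+1}),\qquad\ip{g_0}\zeta=-a(u_1+v_1).
\]
The $n_j$ are orthonormal and orthogonal to $g_0$. Let $C=\{\zeta:|\ip{n_j}\zeta|\le2\delta\text{ for all }j\}$ and
\[
\phi(\zeta)=\ip{g_0}\zeta+\frac M4\operatorname{dist}(\zeta,C).
\]
By \eqref{mult}, $\phi$ is $(M/2)$-Lipschitz.

The proximal map of a multiple of $\operatorname{dist}(\cdot,C)$ moves a point toward its projection onto $C$. Hence $\nabla\phi_\eta(\zeta)-g_0$ is a combination of those $n_j$ for which $|\ip{n_j}\zeta|>2\delta$. If $\|\zeta_j\|\le\delta$ for all $j\ge i$, only $n_1,\dots,n_{i-1}$ can occur, and these are supported on the first $i$ blocks. Thus $\phi$ is a $(0,\delta)$-chain.

Define
\[
\bar\zeta_j=\rho q^{j-1}\Bigl(\frac1{\sqrt\mu},\frac1{\sqrt{L'}}\Bigr),\qquad g=g_0+\sum_{j=1}^{d-1}2aq^jn_j .
\]
We have $\ip{n_j}{\bar\zeta}=0$ for all $j$, so $\phi(\bar\zeta)=\ip g{\bar\zeta}$. By \eqref{mult} and the Cauchy--Schwarz inequality, $\phi(\zeta)\ge\ip g\zeta-M\sqrt d\,\delta/2$ for all $\zeta$. The $j$th block of $\nabla\bar F(\bar\zeta)$ equals $aq^{j-1}(1,1)-aq^j(1,-1)$. So $\nabla\bar F(\bar\zeta)+g$ vanishes except in its last block, which is $-aq^d(1,-1)$. Strong convexity of $\bar F$ and Young's inequality now give
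\begin{equation}\label{gap2}
\bar\Psi(\zeta)-\bar\Psi(\bar\zeta)\ge\frac\mu4\|\zeta-\bar\zeta\|^2-\frac{2a^2q^{2d}}\mu-\frac{M\sqrt d\,\delta}2 .
\end{equation}
Moreover,
\[
\mu\sum_{j>k}\bar u_j^2=\Gamma(q^{2k}-q^{2d}),\qquad\bar F(\bar\zeta)=\Gamma(1-q^{2d}),
\]
and $\bar\Psi(\bar\zeta)=-\bar F(\bar\zeta)+\ip{\nabla\bar F(\bar\zeta)+g}{\bar\zeta}$, which tends to $-\Gamma$ as $d\to\infty$.

Take $d$ large and then $\delta$ small. By \eqref{gap2}, $\bar\Psi(0)-\min\bar\Psi\le2\Gamma$, and every $\zeta$ with $\|\zeta_j\|\le\delta$ for all $j>k$ has gap at least $\Gamma q^{2k}/8$. Lemma~\ref{lem:red} with $s=0$ finishes the proof.
\end{proof}

\subsection{The optimal complexity}
Let $N_H^*$ be the least $N$ such that some method with $N$ calls has expected error at most $\epsilon$ on all instances of \eqref{prob} with parameters $(L,\mu,M,\sigma,\Delta)$. No limit is placed on the number of rounds or on access to $f$.

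\begin{theorem}\label{thm:main}
If $L\ge\mu$ and $\epsilon\le\min\{\Delta,M^2/\mu\}/4000$, then
\[
N_H^*=\Theta\left(\sqrt{\frac L\mu}\log\Bigl(1+\sqrt{\frac{\min\{\Delta,M^2/L\}}\epsilon}\Bigr)+\frac{\sigma^2}{\mu\epsilon}+\Lambda\right),
\]
with $\Lambda$ as in \eqref{DL}. This order is attained with $\Oh(\sqrt{L/\mu}\log(\Delta/\epsilon))$ gradients of $f$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:up2}. For the lower bound, consider a successful method with $N$ calls. It has at most $N$ rounds.

Suppose that $\Delta'\ge4000\epsilon$. Theorem~\ref{thm:low2} with $\Gamma=\Delta'/96$ gives
\[
N\ge\frac14\sqrt{\frac L\mu}\log\frac{\Delta'}{1536\epsilon}=\Omega(D).
\]
Otherwise $\Delta'=M^2/L$, and $L_0=M^2/(4000\epsilon)$ lies in $[\mu,L]$. The same argument with $L_0$ in place of $L$ gives $N=\Omega(M/\sqrt{\mu\epsilon})$. Since $D\le M/\sqrt{\mu\epsilon}$, we again have $N=\Omega(D)$. In both cases $N\ge1$, which settles the case $\sigma=0$.

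Now let $\sigma>0$ and $\theta=S/(AN)$. We claim that
\begin{equation}\label{need}
A\,\theta^{1-2^{-N}}\le256 .
\end{equation}
If not, decrease $\sigma$ until equality holds. Then $\theta\le1$, because $A\ge4000$. Theorem~\ref{thm:low1} with $k=N$ gives an instance with initial gap at most $16\epsilon\le\Delta$ and expected error at least $2\epsilon$. Its oracle also satisfies \eqref{oracle} for the original $\sigma$, which is a contradiction.

Inequality \eqref{need} forces $\theta\le1$. Hence $S/N=A\theta\le256$, that is, $N=\Omega(S)$. It also gives
\[
A^{2^{-N}}\le256\,(N/S)^{1-2^{-N}}\le256N(2+1/S).
\]
Taking logarithms, $\log A/\log(2+1/S)\le2^N(9+\log_2N)$, so $N=\Omega(\Lambda)$.
\end{proof}

\begin{remark}\label{rem:chi}
In \cite{WXZ}, the term $\frac\mu2\|x\|^2$ may be replaced by any simple $\mu$-strongly convex function $\chi$. The function $f$ in Theorem~\ref{thm:low2} is known to the method, so it can be moved into $\chi$. Suppose that $\epsilon\le\min\{\Delta,M^2/\mu\}/4000$, and take
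\[
f=0,\qquad\chi(x)=\frac\mu2\|x\|^2+\frac{L_0}2\|\Pi_{E'}x\|^2,\qquad L_0=\frac{M^2}{4000\epsilon}.
\]
The proof above shows that $\Omega(M/\sqrt{\mu\epsilon})$ calls are then needed. The choice $\chi=\frac\mu2\|\cdot\|^2$ requires $\Omega(\sigma^2/(\mu\epsilon))$ calls. Over the full class of regularizers in \cite{WXZ}, the last two terms of \eqref{old} are therefore optimal, even for the Moreau family.
\end{remark}

\begin{remark}
High dimension is needed in Theorem~\ref{thm:low1}. Since the values are exact, finite differences recover $\nabla h_\eta(x)$ to any precision from $n+1$ calls in one round.
\end{remark}

\section{Conclusion}\label{sec:end}
For the unconstrained Euclidean problem \eqref{prob} with $L\ge\mu$ and small enough $\epsilon$, Theorem~\ref{thm:main} determines how far the smoothed sliding bound \eqref{old} can be improved for the Moreau family. The variance term stays. The terms $N_f+M/\sqrt{\mu\epsilon}$ are replaced by $D+\Lambda$, which gives a gain mainly when the variance term does not dominate. The doubly logarithmic term $\Lambda$ is the cost of turning a point near the minimizer into a point with a small objective value. For $f=0$, Theorems~\ref{thm:up1} and~\ref{thm:low1} quantify this cost for each number of rounds.

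Our method works in stages, so it is not restart-free in the sense of \cite{WXZ}. We have not determined the complexity for $0<L<\mu$ or for particular feasible sets such as the simplex.

\end{document}
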